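# Exact KL Projections in Discrete Actor-Critic: Exponential Lower Bounds in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete actor-critic framework of Asad, Babanezhad and Vaswani has four actor objectives, and its guarantees are tabular. We study these objectives with log-linear policies in linear MDPs, assuming that every state is covered and every actor objective is solved exactly. Let $H=1/(1-\gamma)$, and let $A\ge3$ be the number of actions. NPG-RKL retains a polynomial guarantee, as does NPG-FKL without entropy, which coincides with it. Every other variant needs $\exp(\Omega(H))$ iterations on some five-state MDP. This holds for small fixed entropy coefficients $0\le\zeta\le\tau$, any number of critic steps, and all step-size sequences up to an $O(1/H)$ cap that includes the original entropy-regularized schedules. With one exception, the lower bound is $A^{(1/2-\delta)H}$, where $\delta$ can be made arbitrarily small by taking $\tau$ small. Conversely, $A^{H/2}$ iterations, up to polynomial factors, suffice for all four objectives. For the two SPMA objectives without entropy, the worst-case complexity on five-state linear MDPs is therefore $A^{(1/2+o(1))H}$.

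## 1 Introduction

Asad et al. (2025b) place discrete soft actor-critic (Haarnoja et al., 2018; Christodoulou, 2019) inside a modular framework. The actor first forms an intermediate policy using natural policy gradient (NPG; Kakade, 2001) or softmax policy mirror ascent (SPMA; Asad et al., 2025a). It then fits this policy in forward or reverse KL divergence (FKL or RKL), with an entropy bonus. Of the four resulting objectives, SPMA-RKL and NPG-FKL are new, and NPG-FKL scores highest in their Atari experiments. The authors prove the same tabular rate for the two RKL objectives and leave function approximation for future work.

Linear MDPs (Jin et al., 2020) with log-linear policies are a favourable place to attempt this extension. The critic has no approximation error, and the tabular NPG-RKL update stays in the policy class. The other three updates agree with it to first order in the step-size. One might therefore expect a polynomially small step-size to give them a similar guarantee. This leads to our question:

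<p align="center"><i>Which of the four objectives remain efficient under well-specified linear function approximation, and how slow can the others be?</i></p>

Nearby negative results use an actor that is incompatible with the critic (Li et al., 2026), or concern ordinary gradient ascent (Li et al., 2021; Lin et al., 2025). Neither obstruction is present here.

**Contribution 1**: In Theorem 2, we construct five-state linear MDPs on which SPMA-RKL, SPMA-FKL and entropy-regularized NPG-FKL remain $\Omega(H)$ sub-optimal for exponentially many iterations. The result assumes small fixed entropy coefficients and step-sizes at most $1/(2H_\tau)$, where $H_\tau=(1+\tau\ln A)H$. Within this range, the step-sizes may be chosen with full knowledge of the MDP. For all but one variant, we also show that a constant step-size never escapes unless it is exponentially small.

Positive results for log-linear policies usually involve a transfer error, a concentrability coefficient, or the probability of the greedy action along the run (Agarwal et al., 2021; Yuan et al., 2023; Asad et al., 2025a).

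**Contribution 2**: In Theorem 1, we prove a guarantee for all four objectives whose only coverage assumption concerns states. Its cost is $A^{H/2}$ times a polynomial.

**Contribution 3**: In Corollary 1, we combine these results. Under the restrictions above, they determine which objectives are polynomial. They also identify the exact exponent for both SPMA objectives without entropy.

## 2 Preliminaries

We work with a finite MDP with $A$ actions, transition kernel $\mathcal P$, rewards $r\in[0,1]$ and discount $\gamma$. We write $\mathcal H$ for Shannon entropy. The soft Bellman operator with coefficient $\zeta$ is
$$(T^\pi_\zeta w)(s)=\langle\pi(\cdot|s),(r+\gamma\mathcal Pw)(s,\cdot)\rangle+\zeta\mathcal H(\pi(\cdot|s)).$$
Its fixed point is $v^\pi_\zeta$, and $q^\pi_\zeta=r+\gamma\mathcal Pv^\pi_\zeta$. A star denotes optimal values. The uniform mixture $\bar\pi_K$ of $\pi_0,\dots,\pi_{K-1}$ has value $v_\tau^{\bar\pi_K}=\frac1K\sum_{t<K}v_\tau^{\pi_t}$.

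The MDP is *linear* if $r(s,a)$ and each $\mathcal P(s'|s,a)$ are linear functions of a feature vector $\phi(s,a)$. The class $\Pi$ consists of the policies $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$, with $\theta$ unconstrained. Throughout, $\pi_0$ is uniform, and the critic and actor entropy coefficients satisfy $0\le\zeta\le\tau\le1$.

## 3 The Framework with Linear Function Approximation

### 3.1 Policy Evaluation

For $m\in\{1,2,\dots,\infty\}$, the $m$-step critic of Asad et al. (2025b) can be written as
$$q^t=r+\gamma\mathcal Pw^t,\qquad w^0=v_\zeta^{\pi_0},\qquad w^t=(T_\zeta^{\pi_t})^mw^{t-1}.$$
Since $\zeta\le\tau$, we have $q^t\in[0,H_\tau]$, so their clipping step is inactive. Each $q^t$ is linear in $\phi$.

### 3.2 Policy Optimization

Let $v^t(s)=\langle\pi_t(\cdot|s),q^t(s,\cdot)\rangle+\zeta\mathcal H(\pi_t(\cdot|s))$ and $\lambda_t=\tau\eta_t$. The intermediate policy is
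$$\pi_{t+1/2}\propto\pi_te^{\eta_tq^t}\quad\text{(NPG)},\qquad \pi_{t+1/2}\propto\pi_t\,[1+\eta_t(q^t-v^t)]\quad\text{(SPMA)}.$$
The loss $\ell_s(\pi)$ at state $s$ is
$$\mathrm{KL}(\pi_{t+1/2}\|\pi)-\lambda_t\mathcal H(\pi)\quad\text{(FKL)},\qquad \mathrm{KL}(\pi\|\pi_{t+1/2})-\lambda_t\mathcal H(\pi)\quad\text{(RKL)}.$$
Given a replay distribution $D_t$ over states, $\pi_{t+1}$ minimizes $\sum_sD_t(s)\ell_s(\pi)$ over $\Pi$.

The tabular NPG-RKL update
$$\tilde\pi_{t+1}\propto(\pi_te^{\eta_tq^t})^{1/(1+\lambda_t)}$$
belongs to $\Pi$. Hence $\pi_{t+1}=\tilde\pi_{t+1}$ for NPG-RKL, and also for NPG-FKL with $\tau=0$. We call these two variants *closed*, and all others *non-closed*.

Step-sizes are *admissible* if $0<\eta_t\le1/(2H_\tau)$. This includes the schedules in Theorem 2 of Asad et al. (2025b). For SPMA, a cap of this order is what keeps the intermediate policy non-negative. For NPG-FKL it is an additional restriction.

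## 4 Theoretical Guarantees

We begin with the upper bound.

**Theorem 1 (Sub-optimality of all four objectives).** *Consider a linear MDP with $D_t(s)\ge d_{\min}>0$ for all $s,t$. Take any $m$ and any $\alpha\in(0,1]$. Set $\Lambda=1$ for closed variants and $\Lambda=A^{H/2}$ otherwise. There is $c=\Lambda\cdot\mathrm{poly}(A,H,1/\alpha,1/d_{\min})$ such that the admissible step-sizes $\eta_t=1/(c+\tau(t+1))$ and $K=\lceil4cH\ln(A)/\alpha\rceil$ give*
$$\|v^*_\tau-v_\tau^{\bar\pi_K}\|_\infty\le\alpha+2(\tau-\zeta)H\ln A .$$

The proof only needs the actor objective at $\pi_{t+1}$ to be no larger than at $\tilde\pi_{t+1}$, so attainment of the minimum is not an issue.

We next show that an exponential factor is necessary. We call SPMA-FKL with $\zeta=0<\tau$ the *exceptional* variant, and the other non-closed variants *standard*.

**Theorem 2 (Lower bound for non-closed variants).** *Fix $A\ge3$ and $\delta\in(0,1/2)$, and let $M=A^{(1/2-\delta)H}$. There are $\kappa,\tau_0>0$, depending only on $(A,\delta)$ and satisfying $8\tau_0\ln A\le\kappa$, with the following property.*

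*Fix $0\le\zeta\le\tau\le\tau_0$ and a non-closed variant. For every $H\ge H_0(A,\delta,\tau,\zeta)$, there is a linear MDP with five states and features in $\mathbb R^8$ of norm at most $3$. It has a state $s_{\rm gate}$ such that, for every $m$, all admissible step-sizes and all $D_t\ge1/(5H)$,*
$$v^*_\tau(s_{\rm gate})-v_\tau^{\pi_t}(s_{\rm gate})\ge\kappa H$$
*at the following iterations:*

- *for a standard variant, every $t$ such that at most $M$ of $\eta_0,\dots,\eta_{t-1}$ are smaller than $1/M$;*
- *for the exceptional variant, every $t\le M^{1/3}$.*

*The actor objectives have minimizers on this MDP, and the conclusion holds for any choice of their stationary points.*

For a standard variant, the bound covers all $t\le M$. It covers every $t$ if the step-sizes stay above $1/M$. The condition on $D_t$ allows the uniform distribution, discounted occupancies from a uniform initial state, and mixtures of such occupancies.

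For a fixed variant and $m$, consider the least $K$ for which some admissible schedule achieves $\|v^*_\tau-v_\tau^{\bar\pi_K}\|_\infty\le\alpha$. Let $K^*(\alpha)$ be its worst-case value over five-state linear MDPs with $A$ actions and uniform $D_t$.

**Corollary 1 (Dichotomy and exact exponent).** *Fix $A\ge3$ and let $H\to\infty$.*

1. *Take $\kappa,\tau_0$ from Theorem 2 and fix $0\le\zeta\le\tau\le\tau_0$. Then $K^*(\kappa H/2)$ is at most polynomial in $H$ for closed variants, and is $\exp(\Theta(H))$ for non-closed variants.*
2. *For SPMA-RKL and SPMA-FKL with $\tau=\zeta=0$, and any fixed $\alpha\in(0,1]$, we have $K^*(\alpha)=A^{(1/2+o(1))H}$.*

*Proof.* The entropy term in Theorem 1 is at most $\kappa H/4$, which gives the upper bounds. Theorem 2 concerns a fixed state, so it also applies to mixtures. When $\tau=0$, it applies for every $\delta$. ∎

**The mechanism:** At $s_{\rm gate}$, the best action leads to a state that is valuable only after its own policy has been learned. In the meantime, the probability of this action falls to about $A^{-H}$. NPG-RKL recovers from this fall.

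Two other states, which we call levers, have logits $y$ and $-2y\pm\varepsilon z$, where $z$ is the gate logit. The critic respects this linear relation, but a non-closed update violates it at order $\eta^2$. Fitting both levers requires lowering $z$ by about $\eta^2/\varepsilon$. The KL loss at the gate can resist this change only if the gate probability exceeds roughly $\varepsilon^2$. Taking $\varepsilon\approx A^{-H/2}$ therefore blocks recovery until the step-size is of order $\varepsilon$, up to polynomial factors.

**Comparison to existing results:** Theorem 2 shows that the tabular guarantee for soft SPMA in Asad et al. (2025b) has no polynomial extension to linear MDPs. Asad et al. (2025a) prove linear convergence to a neighbourhood for on-policy SPMA-FKL without entropy. Their rate depends on the probability of the greedy action, so it is consistent with our bound. Lin et al. (2026) obtain guarantees in linear MDPs by fitting logits through regression, an objective to which our bound does not apply.

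Ghosh et al. (2020) observed that an improvement step paired with an unsuitable projection can move the fixed point. Here the mismatch vanishes with the step-size, and we quantify how small the step-size must be. The hard instances of Li et al. (2026) are excluded by actor-critic compatibility, which ours satisfy. Lin et al. (2025) show that softmax policy gradient can fail under exact realizability from particular initializations. Huang et al. (2026) study coverage collapse in post-training.

Suppressing an action while its successor states are being learned is a familiar device (see Li et al., 2021). Our addition is the pair of levers, which turns the algorithm's own second-order error into a persistent push. Polynomial guarantees for closed updates are also familiar (Abbasi-Yadkori et al., 2019; Agarwal et al., 2021; Vieillard et al., 2020). The proof of Theorem 1 sums the log-policy recursion as in that literature, and also bounds the probabilities of the relevant actions.

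## 5 Conclusion and Future Work

The four objectives agree to first order, but their worst-case complexities in linear MDPs differ exponentially for small entropy and admissible step-sizes. Our lower bound concerns stationary points of the population actor objective. It makes no prediction about neural actors trained for a few gradient steps.

Open questions include (i) the exact exponent of the exceptional variant, which we place between $1/6-\delta/3$ and $1/2$; (ii) NPG-FKL with larger step-sizes; and (iii) automatically tuned entropy coefficients.

## References

- Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazic, C. Szepesvári, G. Weisz. Politex: Regret bounds for policy iteration using expert prediction. ICML, 2019.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.
- R. Asad, R. Babanezhad, I. Laradji, N. Le Roux, S. Vaswani. Fast convergence of softmax policy mirror ascent. AISTATS, 2025a.
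- R. Asad, R. Babanezhad, S. Vaswani. Dissecting discrete soft actor-critic: Limitations and principled alternatives. arXiv:2509.09838, 2025b.
- P. Christodoulou. Soft actor-critic for discrete action settings. arXiv:1910.07207, 2019.
- D. Ghosh, M. Machado, N. Le Roux. An operator view of policy gradient methods. NeurIPS, 2020.
- T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic. ICML, 2018.
- A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- S. Kakade. A natural policy gradient. NeurIPS, 2001.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.
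- X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
- M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155, 2025.
- M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, S. Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.
- N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. NeurIPS, 2020.
- R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. ICLR, 2023.

---

# Supplementary Material

**Organization of the Appendix.** Appendix A proves Theorem 1, and Appendix B proves Theorem 2. Appendix C contains the two helper lemmas.

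## A Proof of Theorem 1

In this section, $Q$ denotes a polynomial in $(A,H,1/\alpha,1/d_{\min})$. It may change between lines and does not depend on $c$.

### A.1 One-Step Bounds

At each state, $\tilde\pi_{t+1}$ maximizes $\langle\pi,q^t\rangle+\tau\mathcal H(\pi)-\mathrm{KL}(\pi\|\pi_t)/\eta_t$. Let $V_t(s)\le2H_\tau$ be the maximum. Since $1/\eta_{t+1}=1/\eta_t+\tau$, the optimality condition is
$$\eta_{t+1}^{-1}\ln\tilde\pi_{t+1}=\eta_t^{-1}\ln\pi_t+q^t-V_t.\tag{1}$$
In particular, $\tilde\pi_{t+1}\ge\pi_t/2$ once $c\ge4H_\tau$.

Comparison with $\pi_t$ gives $\mathrm{KL}(\tilde\pi_{t+1}\|\pi_t)\le2H_\tau/c$. Pinsker's inequality and Lemma 2 then show that $\pi_t,\tilde\pi_{t+1},\pi_{t+1}$ are within $Qc^{-1/2}$ of each other in $\ell_1$. The map $x\mapsto x^2\ln x^2$ is $2$-Lipschitz on $[0,1]$, so $|\mathcal H(\pi)-\mathcal H(\pi')|\le2\sqrt{A\|\pi-\pi'\|_1}$. Consequently,
$$V_t\le\langle\pi_t,q^t\rangle+\tau\mathcal H(\pi_t)+Qc^{-1/4},$$
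$$\|v_\zeta^{\pi_{t+1}}-v_\zeta^{\pi_t}\|_\infty\le H\|(T_\zeta^{\pi_{t+1}}-T_\zeta^{\pi_t})v_\zeta^{\pi_t}\|_\infty\le Qc^{-1/4}.$$
Contraction gives $\|w^{t+1}-v_\zeta^{\pi_{t+1}}\|_\infty\le\gamma\|w^t-v_\zeta^{\pi_{t+1}}\|_\infty$. Thus $\|q^t-q_\zeta^{\pi_t}\|_\infty\le Qc^{-1/4}$, and
$$q^t-V_t\ge q_\zeta^{\pi_t}-v_\zeta^{\pi_t}-(\tau-\zeta)\ln A-Qc^{-1/4}.\tag{2}$$

### A.2 A Lower Bound on Action Probabilities

Let $\pi^*$ be optimal for the coefficient $\zeta$. On its support, $q^*_\zeta-v^*_\zeta=\zeta\ln\pi^*$. Set $\vartheta=\alpha/(20A^2H^2)$, and let $\mu(\cdot|s)$ be $\pi^*(\cdot|s)$ conditioned on the actions of probability at least $\vartheta$. On the support of $\mu$,
$$\mu\ge\vartheta,\qquad q^*_\zeta-v^*_\zeta\ge\zeta\ln\mu-2A\vartheta.\tag{3}$$
We prove by induction that $\pi_t\ge\vartheta A^{-H}/3$ on this support for all $t\le K$. This holds at $t=0$.

Suppose it holds for all $i<t$. Lemma 2 and $\tilde\pi_{i+1}\ge\pi_i/2$ give, on the support of $\mu$ and for $c\ge Q\Lambda$,
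$$\ln\pi_{i+1}\ge\ln\tilde\pi_{i+1}-Q\Lambda\eta_i^2.$$
For closed variants this is immediate, since the two policies are equal. Define
$$e=Qc^{-1/4}+2A\vartheta+Q\Lambda/c,\qquad U_t=\sum_{i<t}(v^*_\zeta-v_\zeta^{\pi_i})\ge0,\qquad W_t=(\eta_t^{-1}-\zeta t)\ln A+te.$$
Choose $c$ of the stated form so that $e\le\alpha/(5AH^2)$. Summing (1) and applying (2) and (3) gives, on the support of $\mu$,
$$\eta_t^{-1}\ln\pi_t(a|s)\ge\zeta t\ln\mu(a|s)+U_t(s)-\gamma(\mathcal PU_t)(s,a)-W_t.\tag{4}$$

Average (4) over $a\sim\mu(\cdot|s)$. Because $\mathbb E_\mu\ln\pi_t\le\mathbb E_\mu\ln\mu\le0$ and $\eta_t^{-1}\ge\zeta t$, we obtain $U_t-\gamma\mathcal P_\mu U_t\le W_t$. Hence $U_t\le HW_t$. Substituting into (4) and using $1+\gamma H=H$,
$$\ln\pi_t(a|s)\ge\ln\vartheta-H\eta_tW_t\ge\ln\vartheta-H\ln A-HeK/c\ge\ln\vartheta-H\ln A-1.$$
This completes the induction.

### A.3 Completing the Proof

At $t=K$, the bound $U_K\le HW_K$ gives
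$$U_K/K\le H\big[(c+\tau)\ln(A)/K+(\tau-\zeta)\ln A+e\big]\le\alpha+(\tau-\zeta)H\ln A.$$
Finally, $v^*_\tau\le v^*_\zeta+(\tau-\zeta)H\ln A$ and $v^\pi_\tau\ge v^\pi_\zeta$. ∎

## B Proof of Theorem 2

Asymptotic notation refers to $H\to\infty$. Implied constants depend only on $(A,\delta,\tau,\zeta)$, and are uniform in $t$, $m$, the step-sizes and $D_t$. In particular, $\eta_t=O(1/H)$.

At every state, actions $2,\dots,A$ will be identical. The *logit* is the log-ratio of the probabilities of actions 1 and 2. The *gap* is the difference of their critic values. For logit $y$, action 1 has probability $p(y)=e^y/(e^y+A-1)$, and we write $h(y)$ for the entropy. Then $p'=p(1-p)$ and $h'(y)=-yp'(y)$.

### B.1 The Construction

**Constants.** Define $T_*$ by $p(T_*)=1-8\kappa$. As $\kappa\to0$,
$$\int_0^{T_*}(1-5\kappa-p(T))\,dT=\ln A+\ln(1-8\kappa)-5\kappa T_*\longrightarrow\ln A.$$
Fix $\kappa\le1/16$ such that $T_*\ge1$ and this integral exceeds $(1-\delta)\ln A$.

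The function $p(y)+yp'(y)$ exceeds 1 whenever $yp(y)>1$. Hence there is $\omega_*\in(0,1)$ for which $f(y)=y(1-\omega_*p(y))$ has a critical point. Let $y_*$ be the smallest one. Then $y_*>0$, and $f$ is strictly increasing on $(-\infty,y_*]$. Choose $\tau_0$ such that
$$8\tau_0\ln A\le\kappa,\qquad h(1/(8\tau_0))\le1/2,\qquad\tau_0(f(y_*)+1)\le(1-\omega_*)/4.$$

Set $\varepsilon=1/(MH^4)$ and $L=(1-\delta)H\ln A$, so that
$$e^{-L}/\varepsilon^2=H^8A^{-\delta H}.\tag{5}$$
Let $\sigma=1$ for SPMA and $\sigma=-1$ for NPG. The remaining parameters are as follows.

| Variant | $N$ | $\nu$ | $k$ | $\omega$ | $r_0$ |
|---|---|---|---|---|---|
| standard | $M$ | $1$ | $2$ | $0$ | $1/4$ |
| exceptional | $M^{1/3}$ | $N^{-2}$ | $1$ | $\omega_*$ | $\tau(f(y_*)+\nu)/(1-\omega_*)$ |

In both cases, $r_0\le1/4$ and $\varepsilon=\nu/(NH^4)$.

**The MDP.** Any transition probability not listed goes to $s_{\rm sink}$.

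| State | Action 1 | Other actions | $\psi(s)$ |
|---|---|---|---|
| $s_{\rm sink}$ | reward $1-4\kappa$ | reward $1-4\kappa$ | $(0,0,0)$ |
| $s_{\rm good}$ | reward $1$; stay | reward $0$; stay | $(1,0,0)$ |
| $s_{\rm gate}$ | reward $0$; go to $s_{\rm good}$ | reward $0$ | $(0,0,1)$ |
| $s_1$ | reward $1-4\kappa$; stay w.p. $\omega/\gamma$ | reward $1-4\kappa-r_0$ | $(0,1,0)$ |
| $s_2$ | reward $0$; $s_{\rm good}$ w.p. $(1+\sigma)\varepsilon$ | reward $kr_0$; $s_{\rm good}$ w.p. $\varepsilon$, $s_1$ w.p. $k\omega/\gamma$ | $(0,-k,\sigma\varepsilon)$ |

Let $\phi(s,a)=(\mathbf e_s,\mathbb 1\{a=1\}\psi(s))\in\mathbb R^8$, where $\mathbf e_s$ is the indicator vector of $s$. Between actions 1 and 2, the differences in reward, in probability of $s_{\rm good}$, and in probability of $s_1$ are the inner products of $\psi(s)$ with $(1,r_0,0)$, $(0,0,1)$ and $(0,\omega/\gamma,0)$. Thus the MDP is linear.

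At $s_{\rm good},s_{\rm gate},s_1,s_2$, the logits and gaps have the form
$$x_t,\quad z_t,\quad y_t,\quad u_t=-ky_t+\sigma\varepsilon z_t\qquad\text{and}\qquad1,\quad\Delta_t,\quad g_t,\quad-kg_t+\sigma\varepsilon\Delta_t.$$
Here $|\Delta_t|\le H_\tau$. For standard variants, $g_t=1/4$. For the exceptional variant, one Bellman step maps the gap $g$ to $r_0(1-\omega)+\omega p(y)g$. With $\bar g(y)=r_0(1-\omega)/(1-\omega p(y))$, this gives
$$g_0=\bar g(0),\qquad g_{t+1}=(1-\beta_t)g_t+\beta_t\bar g(y_{t+1}),\qquad\beta_t\in[1-\omega,1].\tag{6}$$
In both cases, $0\le g_t\le1/4$.

**Existence of minimizers.** Hats denote the per-state minimizers from Lemma 1. The parameter $x$ affects only one state, so $x_{t+1}=\hat x$. The three quantities $k(y-\hat y)$, $u-\hat u$ and $-\sigma\varepsilon(z-\hat z)$ are free except that their sum is fixed. If two have opposite signs, moving both toward zero reduces the objective. Minimization can therefore be restricted to the compact set on which their signs agree.

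### B.2 Generic Trapping Bound

Let $T_t=\sum_{i<t}\eta_i$, and let $t_*$ be the first $t$ with $T_t\ge T_*$, possibly infinite. Starting from zero, define
$$Y_{t+1}=\frac{Y_t+\eta_t}{1+\lambda_t},\qquad R_{t+1}=\frac{R_t+\eta_tg_t}{1+\lambda_t}.$$
These sequences satisfy
$$\tau Y_t\le1,\qquad0\le Y_{t+1}-Y_t\le\eta_t,\qquad Y_t\ge\frac{T_t}{1+\tau T_t},\qquad0\le R_t\le Y_t/4.$$

Call a step *short* if $\eta_t\le1/(NH^2)$, and *long* otherwise. A long step satisfies $\nu\eta_t/\varepsilon\ge H^2$. Define a barrier by $b_0=0$ and
$$b_{t+1}=\begin{cases}b_t-\eta_tH(1-5\kappa-p(T_t)),&t<t_*,\\ b_t-(Y_{t+1}-Y_t)+H^2\eta_t\mathbb 1\{\eta_t\text{ is short}\},&t\ge t_*.\end{cases}$$
The first line accumulates a left Riemann sum of the decreasing integrand in B.1. As long as at most $N$ steps have been short, they add at most 1 to the barrier. For large $H$ we then have
$$-H\ln A-1-Y_t\le b_t\le0,\qquad\tau|b_t|\le\kappa H/6,\qquad b_t\le-L-Y_t\ \text{ if }t\ge t_*.\tag{7}$$

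Call iteration $t$ *regular* if
$$z_t\le b_t\qquad\text{and}\qquad|y_t-R_t|+|u_t+kR_t|\le(Y_t+1)/\sqrt H.$$
Iteration 0 is regular. At a regular iteration, Lemma 1(d) applies at $s_1$ and $s_2$. Let $E_1,E_2$ be their defects, and define the *push* $\Gamma_t=-\sigma(kE_1+E_2)=O(\eta_t^2)$. We will verify, for constants $c_1>0$ and $C_1\ge0$, that
$$\Gamma_t\ge c_1\nu\eta_t^2\,\mathbb 1\{t\ge t_*\}-C_1\eta_t^2\varepsilon(H+\tau|z_t|),\tag{8}$$
with $C_1=0$ for standard variants.

**Proposition 1 (Generic trapping).** *Suppose iterations $0,\dots,t$ are regular and satisfy (8), and at most $N$ of $\eta_0,\dots,\eta_t$ are short. For large $H$, iteration $t+1$ is regular. Moreover, the displacement $\rho_t=k|y_{t+1}-\hat y|+|u_{t+1}-\hat u|$ satisfies*
$$\rho_t\le\varepsilon\ \text{ if }z_t\le-L,\qquad\rho_t=O(\eta_t/H)\ \text{ otherwise.}\tag{9}$$

*Proof.* Drop the index $t$, and mark new logits with $+$. Fitting both levers exactly would give the gate logit $z^\circ=\sigma(\hat u+k\hat y)/\varepsilon$. By the definition of the defects,
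$$(1+\lambda)z^\circ=z+\eta\Delta-\Gamma/\varepsilon.\tag{10}$$

**Step 1: Stationarity.** Differentiating the objective in $y$ and $z$ gives
$$D(s_1)\ell_1'(y^+)=kD(s_2)\ell_2'(u^+),\qquad D(s_{\rm gate})\ell_{\rm gate}'(z^+)=-\sigma\varepsilon D(s_2)\ell_2'(u^+).$$
By Lemma 1(b), $y^+-\hat y$, $u^+-\hat u$ and $\sigma(\hat z-z^+)$ have the same sign. Therefore
$$z^+\text{ lies between }z^\circ\text{ and }\hat z,\qquad\rho=\varepsilon|z^+-z^\circ|.\tag{11}$$

We first check that $\rho=O(1)$. Lemma 1(d) gives $\varepsilon|z^\circ-z|=O(\eta)$. If $\tau=0$, then $|\hat z-z|=O(1)$. If $\tau>0$, then $|\hat z-z|\le|z|+O(1)$, and $\varepsilon|z|=|u+ky|=O(1)$ by regularity. The claim follows from (11).

Hence $y^+,\hat y,u^+,\hat u$ have modulus at most $Y+O(1)$, a range on which $p'=\Omega(e^{-Y})$. Lemma 1(c), stationarity and $D\ge1/(5H)$ now give
$$\rho\le O(He^Y/\varepsilon)\,|\ell'_{\rm gate}(z^+)|.\tag{12}$$

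**Step 2: Bounds on the two targets.** Let $B\in[z,0]$ satisfy $\tau|B|\le\kappa H/6$. By (8) and (10),
$$(1+\lambda)z^\circ\le B+\eta\Delta+O(\eta)-(c_1\nu\eta^2/\varepsilon)\mathbb 1\{t\ge t_*\}.$$
Dividing by $1+\lambda$ yields
$$z^\circ\le B+\eta(\Delta+\kappa H/2)-\frac{c_1\nu\eta^2}{2\varepsilon}\mathbb 1\{t\ge t_*\}.\tag{13}$$
Let $\Delta^\sharp=\max\{\Delta,4\Delta\}$ and $X=B+\eta\Delta^\sharp$. Lemma 1(a) gives $z_{1/2}\le X$, and Lemma 1(b) then gives $\hat z\le X+2\lambda|X|$. Together with (11) and (13),
$$\max\{z_{1/2},\hat z,z^\circ,z^+\}\le B+\eta(\Delta^\sharp+\kappa H/2)\le B+O(\eta H).\tag{14}$$

**Step 3: The barrier is preserved.** Take $B=b_t$.

Suppose first that $t<t_*$. By Lemma 1, $0\le x_{i+1}\le x_i+\eta_i+O(\eta_i^2)$. Hence $x_i\le T_t+O(1/H)$ for $i\le t$. For every $m$,
$$w^t(s_{\rm good})\le H\big(\max_{i\le t}p(x_i)+\zeta\ln A\big),\qquad w^t(s_{\rm sink})=H(1-4\kappa+\zeta\ln A).$$
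Thus $\Delta\le-H(1-4\kappa-p(T_t))+O(1)<0$, and (14) gives $z^+\le b_{t+1}$.

If $t\ge t_*$ and the step is short, (14) gives $z^+\le b_t-\eta+H^2\eta\le b_{t+1}$.

If $t\ge t_*$ and the step is long, (13) gives $z^\circ\le b_t-2\eta$. Suppose that $z^+>b_t-\eta$. Then (11) and (14) imply $z^+\le\hat z\le b_t+O(\eta H)$. Lemma 1(c) gives $|\ell'_{\rm gate}(z^+)|=O(e^{b_t}\eta H)$. By (12), (7) and (5),
$$\eta\le z^+-z^\circ=\rho/\varepsilon\le O(H^{10}A^{-\delta H})\,\eta.$$
This is impossible for large $H$. Hence $z^+\le b_t-\eta\le b_{t+1}$.

**Step 4: The displacement.** If $z>-L$, Lemma 1(a,b) gives $|\hat z-z|=O(\eta H)$. Equation (10) gives $|z^\circ-z|=O(\eta H+\eta^2/\varepsilon)$. By (11), $\rho=O(\varepsilon\eta H+\eta^2)=O(\eta/H)$.

If $z\le-L$, take $B=\min\{b_t,-L\}$, which is at most $-L-Y+O(1)$. We claim that $|\ell'_{\rm gate}(z^+)|=O(e^B)$.

- For FKL, this follows from (14) and the derivative formula in Lemma 1(b). Here we use that $|\xi|e^\xi$ increases on $(-\infty,-1]$ and that $\lambda|B|\le1$.
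- For RKL, the derivative has modulus at most $2e^{z^+}|z^+-\hat z|$. If $z^+\le\hat z$, this is at most $2e^{\hat z}$. Otherwise, $\Gamma\ge0$ gives $z^+-\hat z\le z^\circ-\hat z\le|z+\eta\Delta-z_{1/2}|=O(1)$. In both cases, (14) proves the claim.

Now (12) and (5) give $\rho=O(He^{-L}/\varepsilon)\le\varepsilon$. This proves (9).

**Step 5: The levers follow $R_t$.** Inequality (9) applies at every $i\le t$, and $\varepsilon\le\eta_i/H^2$ on long steps. Thus $e_i=|y_i-R_i|+|u_i+kR_i|$ satisfies
$$e_{i+1}\le\frac{e_i+O(\eta_i/H)}{1+\lambda_i}+\varepsilon\mathbb 1\{\eta_i\text{ is short}\}.$$
Comparison with the recursion for $Y_i$ gives $e_{t+1}\le O(Y_{t+1}/H)+N\varepsilon\le(Y_{t+1}+1)/\sqrt H$. ∎

### B.3 The Push for Standard Variants

We show that every regular iteration satisfies (8). Write $R=R_t=Y_t/4$.

In Lemma 1(d), we may replace $(y_t,u_t)$ by $(R,-2R)$ at a cost of $o(\eta^2)$, uniformly in $t$. Indeed, $\tau|y_t-R|$ and $\tau|u_t+2R|$ are $o(1)$. If $R\le H^{1/4}$, the logits themselves differ by $o(1)$. Otherwise they are large with matching signs, and $p,h$ have limits at $\pm\infty$. We obtain
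$$\frac{2E_1+E_2}{\eta^2}=-\Big(\frac{I_S}{16}-I_F\tau^2R^2\Big)J(R)-\frac{I_S\zeta}{2}\big(h(-2R)-h(R)\big)+o(1),$$
where, since $A\ge3$ and $R\ge0$,
$$J(R)=3-4p(-2R)-2p(R)\ge1+\frac4{e^R+2}-\frac4{1+2e^{2R}}\ge1.$$

**SPMA.** If $I_F=0$ or $\tau R\le1/8$, then
$$\Gamma_t/\eta^2\ge3/64-(\tau\ln A)/2-o(1)\ge1/32.$$
Otherwise the variant is SPMA-FKL with $\tau>0$, and $\zeta>0$ because it is standard. We have $\tau R\le1/4$, $h(R)\le1/2$ and $h(-2R)\ge\ln(A-1)\ge\ln2$. Hence $\Gamma_t/\eta^2\ge\frac\zeta2(\ln2-\frac12)-o(1)$.

**NPG-FKL with $\tau>0$.** If $Y_t\ge1/2$, then $\Gamma_t/\eta^2\ge\tau^2/64-o(1)$. This covers every $t\ge t_*$. If $Y_t<1/2$, then $|\hat y|,|\hat u|\le1/2$. Since $p(1/2)<1/2$, equations (17) and (18) below give $E_1,E_2\ge0$. Thus $\Gamma_t\ge0$.

### B.4 The Push for the Exceptional Variant

Here the defect vanishes when a lever reaches equilibrium. The self-loop at $s_1$ delays this event. For $y\le y_*$,
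$$\bar g(y)-\tau y=\frac{\tau(\nu+f(y_*)-f(y))}{1-\omega p(y)}\ge\tau\nu.\tag{15}$$
Since $f'(y_*)=0$, this quantity is also $O(\nu+(y_*-y)^2)$ on $[0,y_*]$.

For a large constant $C_2$, define
$$d_t=g_t-\tau y_t,\qquad a_t=\frac1{C_2(1+T_t)},\qquad\bar y_t=y_*-a_t+t\varepsilon.$$
For $t\le N$ and large $H$, we have $a_t\ge1/N$ and $t\varepsilon\le a_t/2$. Thus $\nu\le a_t^2$ and $0\le\bar y_t\le y_*-a_t/2$. We prove by induction on $t\le N$ that iteration $t$ is regular and
$$y_t\le\bar y_t,\qquad d_t\ge(1-\omega)\tau\nu/2.\tag{16}$$
These statements hold at $t=0$. Suppose they hold through iteration $t$, where $t+1\le N$.

**The push.** Regularity gives $u_t=-y_t+o(1)$ and $y_t\ge-o(1)$. At $s_2$, the gap minus $\tau u_t$ equals $-d_t+\varepsilon(\Delta_t-\tau z_t)$. Lemma 1(e) therefore gives
$$\Gamma_t=\eta_t^2d_t\big[(g_t+\tau y_t)(1-p(y_t)-p(-y_t))+o(1)\big]+O\big(\eta_t^2\varepsilon(H+\tau|z_t|)\big).$$
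By (6), $g_t\ge\tau f(y_*)>0$. Since $A\ge3$, the function $1-p(y)-p(-y)$ is bounded away from zero on $[-1,y_*]$. This proves (8). Proposition 1 now gives (9) and regularity at $t+1$.

**The position.** The function $\bar g$ and the sequence $\bar y_t$ are increasing, so (6) gives $g_t\le\bar g(\bar y_t)$. By Lemma 1(e),
$$\hat y\le y_t+2\eta_td_t\le\bar y_t+2\eta_t(\bar g(\bar y_t)-\tau\bar y_t)\le\bar y_t+C_3\eta_ta_t^2,$$
where $C_3$ does not depend on $C_2$. The second case of (9) occurs only when $t<t_*$, and then $a_t=\Omega(1)$. Hence $\rho_t\le\varepsilon+\eta_ta_t^2$. Also, $a_t-a_{t+1}\ge C_2\eta_ta_t^2/2$. Choosing $C_2\ge2(C_3+1)$ gives $y_{t+1}\le\bar y_{t+1}$.

**The distance from equilibrium.** We have $g_t-\tau y_{t+1}\ge(1-2\tau\eta_t)d_t-\tau\rho_t\ge-\rho_t$. By (6),
$$d_{t+1}\ge(1-\omega)\big(\bar g(y_{t+1})-\tau y_{t+1}\big)-\rho_t.$$
If $\rho_t\le\varepsilon$, then (15) and $\varepsilon=o(\nu)$ prove (16). Otherwise $t<t_*$, so $y_{t+1}\le y_*-\Omega(1)$. The first term is then $\Omega(1)$ while $\rho_t=o(1)$, which again proves (16).

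### B.5 Completing the Proof

Every short step is smaller than $1/M$. Proposition 1, B.3 and B.4 therefore show that every iteration named in Theorem 2 is regular. At these iterations $z_t\le b_t\le0$, so $\pi_t(1|s_{\rm gate})\le1/3$. Hence
$$v_\tau^{\pi_t}(s_{\rm gate})\le\gamma H(1-8\kappa/3)+\tau H\ln A.$$
Always taking action 1 gives $v^*_\tau(s_{\rm gate})\ge\gamma H$. The difference is at least $\kappa H$ for large $H$. ∎

## C Helper Lemmas

Let $I_S$ and $I_F$ be the indicators that the variant uses SPMA and FKL, respectively. For $|a|<1$, define
$$G(y,a)=\ln\frac{1+a(1-p(y))}{1-ap(y)}.$$
This has the sign of $a$ and satisfies $|G(y,a)|\le|a|/(1-|a|)$. Uniformly in $y$, as $a\to0$,
$$G(y,a)-a=a^2\big(p(y)-\tfrac12+O(|a|)\big).\tag{17}$$

**Lemma 1 (One-state update).** *Consider a state with logit $y$ and gap $\Delta$, where $|\Delta|\le H_\tau$. Let $\eta$ be admissible, $\lambda=\tau\eta$ and $H\ge2$. Write $\ell(\xi)$ for the loss at the new logit $\xi$.*

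*(a) The intermediate logit is $y_{1/2}=y+\eta\Delta$ for NPG. For SPMA it is $y+G(y,\eta'\Delta)$, where $\eta'=\eta/(1-\eta\zeta h(y))$. The increment has the sign of $\Delta$ and modulus at most $4\eta|\Delta|$. It is at most $\eta\Delta$ if $y,\Delta\le0$, and equals $\eta\Delta+O(\eta^2)$ if $|\Delta|\le1$.*

*(b) The derivative is*
$$\ell'(\xi)=p'(\xi)\big((1+\lambda)\xi-y_{1/2}\big)\ \ \text{(RKL)},\qquad\ell'(\xi)=p(\xi)-p(y_{1/2})+\lambda\xi p'(\xi)\ \ \text{(FKL)}.$$
*It has the sign of $\xi-\hat y$, where $\hat y$ is the unique minimizer. The point $\hat y$ lies between $0$ and $y_{1/2}$ and increases with $y_{1/2}$. If $\lambda|y_{1/2}|\le1/2$, then $|\hat y-y_{1/2}|\le2\lambda|y_{1/2}|$.*

*(c) Suppose $\lambda|\xi|,\lambda|\hat y|\le1/2$, and let $I$ be the interval between $\xi$ and $\hat y$. Then*
$$\tfrac12|\xi-\hat y|\min_Ip'\le|\ell'(\xi)|\le2|\xi-\hat y|\max_Ip'.$$

*(d) Define the defect $E=(1+\lambda)\hat y-y-\eta\Delta$. If $|\Delta|\le1$ and $\tau|y|\le1$, then $\hat y=y+O(\eta)$ and*
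$$E=\eta^2\big[(I_S\Delta^2-I_F\tau^2y^2)(p(y)-\tfrac12)+I_S\zeta\Delta h(y)+O(\eta)\big].$$

*(e) Under the assumptions of (d), consider SPMA-FKL with $\zeta=0$, and let $d=\Delta-\tau y$. Then*
$$\hat y-y=\eta d(1+O(\eta)),\qquad E=\eta^2d\big[(\Delta+\tau y)(p(y)-\tfrac12)+O(\eta)\big].$$

*Proof.* (a) After normalization, the SPMA update is $\pi(1+\eta'(q-\langle\pi,q\rangle))$, which gives the formula. Admissibility implies $\eta\le\eta'\le4\eta/3$ and $|\eta'\Delta|\le2/3$. The bounds on the size of the increment follow from the properties of $G$. For $a\le0$, $G$ increases with $p(y)$. When $p(y)\le1/2$, it is therefore at most $\ln\frac{1+a/2}{1-a/2}\le a$.

(b) The formulas follow by differentiation. As a function of $p(\xi)$, each loss is strictly convex and has an interior minimizer. This gives the sign property. The location and monotonicity of $\hat y$ follow from the formulas. The equation $\ell'(\hat y)=0$ reads
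$$y_{1/2}=\hat y+\lambda\hat y\quad\text{(RKL)},\qquad y_{1/2}=\hat y+G(\hat y,\lambda\hat y)\quad\text{(FKL)},$$
which gives the last bound.

(c) For RKL, $\ell'(\xi)=(1+\lambda)p'(\xi)(\xi-\hat y)$. For FKL, $\ell''=p'\,[1+\lambda+\lambda\xi(1-2p)]$, and the bracket lies in $[1/2,2]$ on $I$.

(d) Let $S(y,a)=G(y,a)-a$. Parts (a) and (b) give $\hat y=y+O(\eta)$ and the identity
$$E=I_S\big[(\eta'-\eta)\Delta+S(y,\eta'\Delta)\big]-I_FS(\hat y,\lambda\hat y).\tag{18}$$
Now apply (17) and $\eta'=\eta+\eta^2\zeta h(y)+O(\eta^3)$.

(e) Here $E=S(y,\eta\Delta)-S(\hat y,\lambda\hat y)$. We have $\partial_aS=a(2p-1)+O(a^2)$ and $\partial_yS=O(a^2)$. Adding and subtracting $S(y,\lambda y)$ gives
$$E=\eta^2d\big[(\Delta+\tau y)(p(y)-\tfrac12)+O(\eta)\big]+O(\eta^2|\hat y-y|).$$
Combining this with $(1+\lambda)(\hat y-y)=\eta d+E$ proves both claims. ∎

**Lemma 2 (Accuracy of the projection).** *There is an absolute constant $C$ such that the following holds in the setting of Theorem 1. If $\iota=\eta_tH_\tau\le1/(CA)$, then for every variant and all $(s,a)$,*
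$$\sqrt{\pi_{t+1}(a|s)}\ge\sqrt{\tilde\pi_{t+1}(a|s)}-C\iota^2\sqrt{A/d_{\min}}.$$

*Proof.* Implied constants in this proof are absolute. Fix a state, and let $\hat\pi$ minimize its loss $\ell$ over the simplex. For a distribution $\pi$, put $\varrho_a=\pi_a/\hat\pi_a$.

For RKL, set $x_a=0$. Then $\hat\pi\propto\pi_{t+1/2}^{1/(1+\lambda)}$ and $\ell(\pi)-\ell(\hat\pi)=(1+\lambda)\mathrm{KL}(\pi\|\hat\pi)$.

For FKL, set $x_a=\lambda(\ln\hat\pi_a+\mathcal H(\hat\pi))$. Optimality gives $\pi_{t+1/2}(a)=\hat\pi_a(1+x_a)$, so $x_a\in(-1,\iota]$. It also gives
$$\ell(\pi)-\ell(\hat\pi)=\sum_a\hat\pi_a(1+x_a)(\varrho_a-1-\ln\varrho_a)+\lambda\mathrm{KL}(\pi\|\hat\pi).$$
In both cases, $\sum_a\hat\pi_ax_a^4=O(A\iota^4)$.

**The policy $\tilde\pi_{t+1}$ has small excess loss.** For NPG and SPMA alike, $\pi_{t+1/2}\propto\pi_te^{\eta_tq^t+\xi}$ with $|\xi_a|=O(\iota^2)$. Hence
$$\tilde\pi_{t+1}(a)\propto\hat\pi_aw_a,\qquad w_a=\big((1+x_a)e^{-x_a-\xi_a}\big)^{1/(1+\lambda)}.$$
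The inequalities $1-x^2\le(1+x)e^{-x}\le1$ give $|w_a-1|=O(x_a^2+\iota^2)$. Also, $w_a\ge(1+x_a)/2$. The normalizer $\sum_a\hat\pi_aw_a$ therefore lies in $[1/2,2]$, and
$$\chi^2(\tilde\pi_{t+1}\|\hat\pi)=O(A\iota^4),\qquad\tilde\pi_{t+1}(a)/\hat\pi_a\ge(1+x_a)/4.$$
Using $\varrho-1-\ln\varrho\le(\varrho-1)^2/\varrho$ and $\mathrm{KL}\le\chi^2$, we get $\ell(\tilde\pi_{t+1})-\ell(\hat\pi)=O(A\iota^4)$ at every state.

**From excess loss to probabilities.** The actor objective at $\pi_{t+1}$ is no larger than at $\tilde\pi_{t+1}$, and every per-state excess is non-negative. Thus the excess of $\pi_{t+1}$ is $O(A\iota^4/d_{\min})$ at each state.

If $x_a\ge-1/2$, this excess is at least $\frac12(\sqrt{\pi_{t+1}(a)}-\sqrt{\hat\pi_a})^2$. For RKL this is the Hellinger lower bound on KL. For FKL it follows from $\varrho-1-\ln\varrho\ge(\sqrt\varrho-1)^2$. If $x_a<-1/2$, then $\hat\pi_a\le16\hat\pi_ax_a^4=O(A\iota^4)$. In either case,
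$$\sqrt{\pi_{t+1}(a)}\ge\sqrt{\hat\pi_a}-O\big(\iota^2\sqrt{A/d_{\min}}\big).$$
The bound $(\sqrt{\hat\pi_a}-\sqrt{\tilde\pi_{t+1}(a)})^2\le\chi^2(\tilde\pi_{t+1}\|\hat\pi)$ completes the proof. ∎
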